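# Over-the-Air Federated Multi-Task Learning with a Learned Task Covariance: Convergence and a Tight Sparsification Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the over-the-air federated multi-task learning (OA-FMTL) scheme of Ma, Yuan, Ding, Fan and Fang, devices send $k$ of their $d$ gradient entries with error accumulation, while an edge server (ES) learns a covariance matrix that couples the tasks. The convergence theorem for this scheme leaves the coupling out, and gives a contraction only if nearly all entries are kept. We analyze the complete, unmodified iteration for every $k$. The coupling makes the objective nonsmooth, and existing nonsmooth analyses leave a squared error of order $\eta d/k$ at learning rate $\eta$. We prove that the last iterate converges linearly to the multi-task optimum up to a squared error of order $(\eta d/k)^{4/3}$, plus a channel term. No condition on the rank or the spectral gaps of the optimum is needed. A two-task example attains this order from every initial point. The exponent becomes $2$ under strict complementarity, and also for every problem when sparsification is switched off.

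**Index Terms**—Federated multi-task learning, over-the-air computation, error accumulation, trace norm.

## I. Introduction

Federated learning trains models on data that stay on edge devices. Its main cost is the repeated upload of long gradient vectors. Over-the-air computation lowers this cost by letting the channel add the transmitted signals. It is often combined with top-$k$ sparsification [2], where the discarded entries are stored and added to later gradients [3].

Error accumulation is well understood for smooth objectives. The authors in [4] analyzed it through a virtual iterate. The author in [5] treated heterogeneous devices and obtained a stationary error of order $(\eta d/k)^2$. The authors in [6], [7] found the optimal rates over the class of contractive compressors. Less is known without smoothness. The arguments of [11], [12] for Lipschitz convex objectives give a stationary error of order $\eta d/k$. The authors in [13], [14] obtained stronger guarantees for composite objectives on error-free links, but changed the operations of both the devices and the server. Without compression, the authors in [15] showed that subgradient iterates behave like those of a smooth method near a nondegenerate solution.

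Federated multi-task learning (FMTL) trains several related models together. In the formulation of [8], the relationship is a task covariance matrix that is learned along with the models. The authors in [9] proved convergence of exact alternating minimization for a smoothed problem of this type, and the authors in [10] gave federated rates with the covariance held fixed. The authors in [1] brought the formulation to wireless channels under the name OA-FMTL. Their Theorem 1 bounds the training loss in terms of sparsification, misalignment and recovery errors. Its proof, however, treats the update as an inexact gradient step on each task's own loss, so it applies only when the regularization is zero. Once the covariance is included, the update is discontinuous at rank-deficient models, which are the very models that the regularizer favors.

In this paper, we prove a convergence theorem for the complete iteration. It covers every sparsification level and all regularization weights, and it holds for every realization of the channel errors. The sparsification floor has order $(\eta d/k)^{4/3}$, and we show that this order cannot be improved. On an error-free link, accuracy $\epsilon$ is therefore reached in $\tilde O(\epsilon^{-3/4})$ rounds, where a floor of order $\eta$ would give $\tilde O(\epsilon^{-1})$. To our knowledge, no earlier analysis of this iteration gives a floor of smaller order than $\eta$ without a nondegeneracy condition, even for $k=d$. The main tool is a Lyapunov function built from nested blocks of the model matrix.

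Section II describes the problem and the scheme. Section III contains the convergence theorem. Section IV turns it into a guarantee on the objective value and selects the learning rate. Section V gives matching lower bounds, and Section VI concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. We put $|X|=(X^TX)^{1/2}$, and $X^\dagger$ is the pseudo-inverse. For $X\in\mathbb R^{d\times N}$ we use $\|X\|_*=\max_{\|P\|_2\le1}\langle P,X\rangle$ and $\|X\|\le\|X\|_*\le\sqrt N\|X\|$.

## II. System Model

### A. Federated Multi-Task Learning

There are $N$ tasks and $M$ devices. Task $n$ has a model $\theta_n\in\mathbb R^d$, with $d\ge N$, and a loss $\mathcal L_n=\sum_m\mathcal L_{nm}$, where device $m$ holds $\mathcal L_{nm}$. Let $\Theta=[\theta_1,\dots,\theta_N]$ and $\mathcal L(\Theta)=\sum_n\mathcal L_n(\theta_n)$. For $\kappa_1,\kappa_2\ge0$, the FMTL problem is

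$$
\min_{\Theta,\ \Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \mathcal L(\Theta)+\frac{\kappa_1}{2}\|\Theta\|^2+\frac{\kappa_2}{2}\operatorname{tr}(\Theta\Omega^{-1}\Theta^T).
$$

The factors $1/2$ make the update of [1] a gradient step for this objective. The best covariance for a given $\Theta$ is $|\Theta|/\|\Theta\|_*$ [8], [9]. The problem thus amounts to minimizing

$$
F(\Theta)=f(\Theta)+\frac{\kappa_2}{2}\|\Theta\|_*^2,\qquad f(\Theta)=\mathcal L(\Theta)+\frac{\kappa_1}{2}\|\Theta\|^2. \tag{1}
$$

### B. Transmission Scheme

In round $t$, device $m$ computes $g_{nm}^{(t)}=\nabla\mathcal L_{nm}(\theta_n^{(t)})$. Starting from $\Delta_{nm}^{(1)}=0$, it forms

$$
g_{nm}^{\mathrm{sp}(t)}=\operatorname{sp}\big(g_{nm}^{(t)}+\Delta_{nm}^{(t)},k_n\big),\qquad
\Delta_{nm}^{(t+1)}=g_{nm}^{(t)}+\Delta_{nm}^{(t)}-g_{nm}^{\mathrm{sp}(t)}. \tag{2}
$$

Here $\operatorname{sp}(\cdot,k_n)$ keeps $k_n\ge1$ entries of largest magnitude, with ties broken arbitrarily.

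The sparse vectors are normalized, compressed and superimposed on the uplink. The ES estimates their sums by turbo compressed sensing and obtains

$$
\check G^{(t)}=\Big[\sum_m g_{1m}^{\mathrm{sp}(t)},\dots,\sum_m g_{Nm}^{\mathrm{sp}(t)}\Big]+E^{(t)}.
$$

The matrix $E^{(t)}$ collects the misalignment and recovery errors. Let $\Psi_n^{(t)}$ be the sum of their mean squares for task $n$, so that $\mathbb E\|E^{(t)}\|^2\le2\sum_n\Psi_n^{(t)}$. In [1], $\Psi_n^{(t)}$ is evaluated by state evolution. We assume nothing about $E^{(t)}$.

The ES then updates

$$
\Theta^{(t+1)}=\Theta^{(t)}-\eta\big(\check G^{(t)}+\kappa_1\Theta^{(t)}+\kappa_2\Theta^{(t)}\Omega^{(t)\dagger}\big),\qquad
\Omega^{(t)}=\frac{|\Theta^{(t)}|}{\|\Theta^{(t)}\|_*}. \tag{3}
$$

This is the iteration [1, eqs. (6)–(7)] with the estimated gradient. The pseudo-inverse extends it to singular covariances, and the last term is taken as zero if $\Theta^{(t)}=0$. A different choice of $\Omega^{(1)}$ affects only the first update and can be counted in $E^{(1)}$.

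For a model $\Theta$, write $\nu=\|\Theta\|_*$ and $P=\Theta|\Theta|^\dagger$. All singular values of $P$ are $0$ or $1$, and

$$
\Theta\Omega^\dagger=\nu P,\qquad \Theta=P|\Theta|,\qquad \langle P,\Theta\rangle=\nu .
$$

## III. Performance Analysis

### A. Assumptions and Structure of the Optimum

**Assumption 1.** Each $\mathcal L_n$ is strongly convex with parameter $\mu_n>0$.

**Assumption 2.** Each $\nabla\mathcal L_n$ is Lipschitz continuous with constant $L_n$.

**Assumption 3.** There are constants $\beta_{n,1},\beta_{n,2}\ge0$ such that, for all $\theta$,

$$
\Big(\sum_m\|\nabla\mathcal L_{nm}(\theta)\|\Big)^2\le\beta_{n,1}+\beta_{n,2}\|\nabla\mathcal L_n(\theta)\|^2 .
$$

Assumption 3 follows from the sample-wise bound in [1, Assumption 4] by the triangle inequality. The constants are the same if $\mathcal L_n$ is a sample average, and are multiplied by the squared sample size if it is a sum. Since $\nabla\mathcal L_n$ is unbounded, necessarily $\beta_{n,2}\ge1$. We do not need the second derivatives assumed in [1].

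Define

$$
\mu=\min_n\mu_n+\kappa_1,\qquad L=\max_nL_n+\kappa_1+N\kappa_2,\qquad Q=L/\mu,
$$

$$
\beta_1=\sum_n\beta_{n,1},\quad \beta_2=\max_n\beta_{n,2},\quad k=\min_nk_n,\quad r=\sqrt{1-k/d},\quad \Gamma=\frac r{1-r}\le\frac{2d}k .
$$

Let $\Theta^\star$ be the minimizer of $F$. Let $p$ be its rank, $\sigma_1\ge\dots\ge\sigma_N$ its singular values, and $\nu_\star=\|\Theta^\star\|_*$. Optimality means that

$$
\nabla f(\Theta^\star)=-\kappa_2\nu_\star W,\qquad \|W\|_2\le1,\qquad\langle W,\Theta^\star\rangle=\nu_\star \tag{4}
$$

for a subgradient $W$ of the trace norm at $\Theta^\star$.

If $\Theta^\star=U\Sigma V^T$ is a compact singular value decomposition, these subgradients are the matrices $UV^T+W'$ with $U^TW'=0$, $W'V=0$ and $\|W'\|_2\le1$ [16]. Hence there are orthonormal bases of $\mathbb R^d$ and $\mathbb R^N$, which we call *adapted*, in which

$$
\Theta^\star=\operatorname{diag}(\sigma_i),\qquad W=\operatorname{diag}(w_i),\qquad 1=w_1=\dots=w_p\ge w_{p+1}\ge\dots\ge w_N\ge0 .
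$$

With $w_{N+1}=0$, the strict complementarity margin is

$$
\chi=\min\{\sigma_p/\nu_\star,\ 1-w_{p+1}\}\in[0,1].
$$

It may be zero. If $\kappa_2\nu_\star=0$, we set $\chi=1$. Finally, let

$$
\rho=\eta\Gamma\sqrt{\beta_1+\beta_2\|\nabla\mathcal L(\Theta^\star)\|^2},\qquad
\ell=\frac{\kappa_2\nu_\star}{L},\qquad
\vartheta=\eta L\Gamma\sqrt{\beta_2}.
$$

By (4), the first diagonal entry of $-\nabla\mathcal L(\Theta^\star)$ in the adapted bases is at least $\kappa_2\nu_\star$. Therefore

$$
\vartheta\ell\le\rho. \tag{5}
$$

### B. Communication Error Analysis

For a model $\Theta$, put

$$
D=\Theta-\Theta^\star,\qquad G=\nabla f(\Theta)-\nabla f(\Theta^\star),\qquad A=G+\kappa_2(\nu P-\nu_\star W).
$$

A superscript $(t)$ refers to $\Theta=\Theta^{(t)}$. By (4), $A$ is the error-free update direction in (3).

The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $(L-N\kappa_2)$-Lipschitz. The standard consequences [20, Sec. 2.1] are

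$$
\langle G,D\rangle\ge\mu\|D\|^2,\qquad \|G\|^2\le(L-N\kappa_2)\langle G,D\rangle. \tag{6}
$$

Since $\|P\|,\|W\|\le\sqrt N$ and $|\nu-\nu_\star|\le\sqrt N\|D\|$, we also have

$$
\|A\|\le\|G\|+\kappa_2\sqrt N|\nu-\nu_\star|+2\sqrt N\kappa_2\nu_\star\le L\|D\|+2\sqrt N\kappa_2\nu_\star. \tag{7}
$$

Let $\Delta^{(t)}$ be the matrix with columns $\sum_m\Delta_{nm}^{(t)}$. As in [4], we use the virtual iterate $Y^{(t)}=\Theta^{(t)}-\eta\Delta^{(t)}$.

**Lemma 1.** *We have $Y^{(t+1)}=Y^{(t)}-\eta(A^{(t)}+E^{(t)})$ and*

$$
\rho_t:=\|\Theta^{(t)}-Y^{(t)}\|\le\rho+\eta\sqrt{\beta_2}\sum_{j=1}^{t-1}r^j\|G^{(t-j)}\|. \tag{8}
$$

*Proof.* The recursion follows from (2)–(4). Top-$k_n$ selection gives $\|\Delta_{nm}^{(t+1)}\|\le r\|\Delta_{nm}^{(t)}\|+r\|g_{nm}^{(t)}\|$. Unroll this, sum over $m$, and apply Minkowski's inequality over $n$. Assumption 3 then gives

$$
\|\Delta^{(t)}\|\le\sum_{j=1}^{t-1}r^j\sqrt{\beta_1+\beta_2\|\nabla\mathcal L(\Theta^{(t-j)})\|^2}.
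$$

Convexity of $\mathcal L$ gives $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta^\star)\|\le\|G\|$. The triangle inequality now yields (8). ∎

The past gradients in (8) cannot be replaced by the current one, as is done in [1]. Take $N=M=1$, $\kappa_1=\kappa_2=0$, $\mathcal L=\frac12\|\theta\|^2$, $\eta=1$, $d=400$, $k=399$ and an ideal channel. From the all-ones vector, two rounds multiply the optimality gap by $1/400$, whereas the contraction factor in [1] predicts at most $(12/361)^2<1/900$. We therefore use no estimate from [1].

### C. Analysis of the Task Coupling

An analysis in the Frobenius norm incurs the term $\|A^{(t)}\|\rho_t$. It is of first order in $\rho$, because $P-W$ need not become small near $\Theta^\star$. To do better, we look at parts of the matrix.

In this subsection, $\kappa_2\nu_\star>0$ and all matrices are written in the adapted bases. For $0\le a\le N$, let $\Pi_a$ keep the entries that lie in the first $a$ rows or in the first $a$ columns. Let $\mathcal T_a=I-\Pi_a$ keep the remaining block, so that $\mathcal T_N=0$. For $a=p$, this is the splitting familiar from low-rank recovery [21]. Let $J$ be the $d\times N$ matrix with ones on its diagonal and zeros elsewhere. For a shift $s\ge0$, put

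$$
C=\Theta^\star+sJ,\qquad z_a=\|\mathcal T_a\Theta\|_*,\qquad u_a=\sum_{i\le a}(1-P_{ii}),\qquad \underline\nu=\min\{\nu,\nu_\star\}.
$$

**Lemma 2.** *For every $\Theta$ and every $a$ with $p\le a\le N$,*

$$
z_{a-1}^2-z_a^2\ge\|(\Pi_a-\Pi_{a-1})\Theta\|^2, \tag{9}
$$

$$
\begin{aligned}
\langle\Pi_a(\nu P-\nu_\star W),\Theta-C\rangle\ge{}&-\tfrac14(z_a+as)^2+\nu(\sigma_a+s)u_a\\
&+\nu_\star(1-w_a)(z_{a-1}-z_a-as),
\end{aligned}\tag{10}
$$

$$
\|\Pi_aA\|\le L\|D\|+2\kappa_2\underline\nu\sqrt{u_a}+\sqrt N\kappa_2\nu_\star(1-w_a). \tag{11}
$$

*Proof.* If $P_1,P_2$ are contractions and $c_1^2+c_2^2=1$, then $[c_1P_1\ \ c_2P_2]$ is a contraction. By duality, $\|[X_1\ X_2]\|_*^2\ge\|X_1\|_*^2+\|X_2\|_*^2$, a special case of [17]. Split off the first column of the block $\mathcal T_{a-1}\Theta$, and then the first row of what remains. This gives (9).

Testing $\mathcal T_{i-1}\Theta$ against block-diagonal contractions gives $z_{i-1}-z_i\ge|\Theta_{ii}|$. Also $z_0=\nu$, $\|\mathcal T_aP\|_2\le1$, and $\sum_{i\le a}\sigma_i=\sum_{i\le a}w_i\sigma_i=\nu_\star$. Hence

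$$
\begin{aligned}
\langle\Pi_aP,\Theta\rangle&=\nu-\langle\mathcal T_aP,\mathcal T_a\Theta\rangle\ge\nu-z_a,\\
\langle\Pi_aP,C\rangle&=\textstyle\sum_{i\le a}(\sigma_i+s)P_{ii}\le\nu_\star+as-(\sigma_a+s)u_a,\\
\langle\Pi_aW,\Theta\rangle&\le\textstyle\sum_{i\le a}w_i(z_{i-1}-z_i)\le\nu-z_a-(1-w_a)(z_{a-1}-z_a),\\
\langle\Pi_aW,C\rangle&\ge\nu_\star+as-as(1-w_a).
\end{aligned}
$$

Combine these with the weights $\nu,-\nu,-\nu_\star,\nu_\star$. The result consists of the last two terms of (10) and the product $(\nu-\nu_\star)(\nu-\nu_\star-z_a-as)$. This product is at least $-\frac14(z_a+as)^2$.

For (11), write $\nu P-\nu_\star W$ as $\underline\nu(P-W)$ plus $(\nu-\nu_\star)$ times either $P$ or $W$. The second part has norm at most $N\|D\|$. Every row and column of $P$ has norm at most one, so the $i$-th row and the $i$-th column of $P-J$ each have squared norm at most $2(1-P_{ii})$. Thus $\|\Pi_a(P-J)\|\le2\sqrt{u_a}$. Finally, $\|\Pi_a(J-W)\|\le\sqrt N(1-w_a)$. ∎

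The second term in (10) absorbs the first-order error at a cost of order $\rho^2/s$, while the shift itself costs $s^2$. Balancing the two produces the exponent $4/3$. The other terms in (10) are harmless if $z_a$ is small and $z_{a-1}-z_a$ is not. The following norm selects a level $a$ with these properties:

$$
\|X\|_\diamond^2=\max_{p\le a\le N}(1+\delta)^{N-a}\|\Pi_aX\|^2,\qquad
\delta=\frac1{100NQ},\qquad \varepsilon=\frac{\delta}{100N^2}.
$$

It satisfies $\|X\|\le\|X\|_\diamond\le1.01\|X\|$. Taking a maximum of several Lyapunov functions is an idea from small-gain theory [18].

**Lemma 3.** *Let $\eta L\le\varepsilon$ and $12\eta\kappa_2\nu_\star\le s\le\varepsilon b$. Let $\|Y-C\|_\diamond\le b$ and $\varrho:=\|\Theta-Y\|\le\varepsilon b$. Suppose that*

$$
\text{(a) }\ \ell\varrho^2\le\varepsilon sb^2\qquad\text{or}\qquad\text{(b) }\ \chi>0\ \text{ and }\ \varrho\le\varepsilon\chi b .
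$$

*Then $\|D\|\le1.01b$ and $\|Y-\eta A-C\|_\diamond^2\le(1-\eta\mu/2)b^2$.*

*Proof.* See Appendix A. ∎

### D. Convergence Analysis

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

$$
\eta L\le1,\qquad \eta L\Gamma\sqrt{\beta_2}\le0.3 . \tag{12}
$$

*Put $\Upsilon=1-\eta\mu/20$. For every $t\ge0$ and every realization of the channel errors,*

$$
\|\Theta^{(t+1)}-\Theta^\star\|^2\le\mathcal B_t:=4\Upsilon^t\|\Theta^{(1)}-\Theta^\star\|^2+\frac{84\eta}{\mu}\sum_{t'=1}^t\Upsilon^{t-t'}\|E^{(t')}\|^2+cN^7Q^3\,\Phi, \tag{13}
$$

*where $c$ is an absolute constant and*

$$
\Phi=(\eta\kappa_2\nu_\star)^2+\rho^2+\min\big\{\ell^{2/3}\rho^{4/3},\ \rho^2/\chi^2\big\}.
$$

*The second entry of the minimum is omitted if $\chi=0$. The same bound holds for $\|Y^{(t+1)}-\Theta^\star\|^2$.*

*Proof.* See Appendix B. ∎

Since $\rho$ is proportional to $\eta\Gamma$, there are three regimes:

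- For every problem, $\Phi=O((\eta d/k)^{4/3})$.
- If $\chi>0$, then $\Phi=O((\eta d/k)^2)$.
- If $k=d$, then $\Phi=(\eta\kappa_2\nu_\star)^2$, even when $\chi=0$.

The first and third bounds do not involve the rank or the spectral gaps of the optimum. They depend on $d$ only through $k/d$ and the problem constants shown.

For comparison, [1, Theorem 1] treats $\kappa_1=\kappa_2=0$ and $\eta=1/L$. Its contraction factor is below one only if $\beta_{n,2}\Gamma_n^2<1/12$, where $\Gamma_n$ is the value of $\Gamma$ for task $n$. As $\beta_{n,2}\ge1$, this requires $k_n>0.94d$. Condition (12), applied to each uncoupled task, contains that range, and it can be met for every $k$.

In the uncoupled case, multiplying (13) by $L/2$ bounds the loss gap, with larger constants than those stated in [1]. The order $\rho^2$ in that case is known from [5]. The new content of Theorem 1 is the case $\kappa_2>0$.

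**Corollary 1.** *Under the conditions of Theorem 1, if $\sum_n\Psi_n^{(t)}\le\Psi$ for all $t$, then*

$$
\limsup_{t\to\infty}\mathbb E\|\Theta^{(t)}-\Theta^\star\|^2\le\frac{3360\,\Psi}{\mu^2}+cN^7Q^3\Phi .
$$

*Moreover, if $\Theta^\star$ and $\Theta^{(t+1)}$ are nonzero, the optimal covariance $\Omega^\star=|\Theta^\star|/\nu_\star$ satisfies*

$$
\|\Omega^{(t+1)}-\Omega^\star\|^2\le(\sqrt2+\sqrt N)^2\,\mathcal B_t/\nu_\star^2 .
$$

*Proof.* For the first claim, take expectations in (13) and sum the geometric series. For the second, write

$$
\nu_\star(\Omega-\Omega^\star)=|\Theta|-|\Theta^\star|+(\nu_\star-\nu)\Omega .
$$

Then use $\|\Omega\|\le1$ and the inequality $\big\||X|-|X'|\big\|\le\sqrt2\|X-X'\|$ of [19]. ∎

The channel enters only through $\sum_n\Psi_n^{(t)}$. This is the quantity minimized by the power allocation in [1], so that design criterion remains justified for coupled tasks.

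## IV. Optimization

### A. Model Read-Out

Since $F$ is nonsmooth, its gap need not be of the order of the squared distance. One operation at the ES closes this difference. It needs no communication and does not alter the training.

Let $T_0=\lceil1/(\eta L)\rceil$. After round $t\ge T_0$, the ES computes

$$
X=\Theta^{(t+1)}+\frac{\kappa_2}{LT_0}\sum_{t'=t-T_0+1}^{t}\Theta^{(t')}\Omega^{(t')\dagger},\qquad
\hat\Theta=\arg\min_\Theta\Big\{\frac{\kappa_2}2\|\Theta\|_*^2+\frac L2\|\Theta-X\|^2\Big\}.
$$

**Proposition 1.** *Under the conditions of Theorem 1, $F(\hat\Theta)-F(\Theta^\star)\le9L\mathcal B_t$.*

*Proof.* Let $X^\star=\Theta^\star-\nabla f(\Theta^\star)/L$ and $\hat D=\hat\Theta-\Theta^\star$. The matrix $L(X-\hat\Theta)$ is a subgradient of $\frac{\kappa_2}2\|\cdot\|_*^2$ at $\hat\Theta$. Together with the smoothness of $f$, this gives

$$
F(\hat\Theta)-F(\Theta^\star)\le L\langle X-X^\star,\hat D\rangle-\frac L2\|\hat D\|^2\le\frac L2\|X-X^\star\|^2 .
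$$

Summing the recursion of Lemma 1 over the window gives

$$
X-X^\star=D^{(t+1)}+\frac{Y^{(t-T_0+1)}-Y^{(t+1)}}{\eta LT_0}-\frac1{LT_0}\sum_{t'=t-T_0+1}^t\big(G^{(t')}+E^{(t')}\big).
$$

We have $1\le\eta LT_0\le2$, so $\Upsilon^{T_0}\ge0.9$ and $\mathcal B_{t'}\le\mathcal B_t/0.9$ for $t-T_0\le t'\le t$. By Cauchy–Schwarz, the channel part has squared norm at most

$$
\frac\eta\mu\sum_{t'=t-T_0+1}^t\|E^{(t')}\|^2\le\frac{\mathcal B_t}{75}.
$$

Hence $\|X-X^\star\|\le(2+2/\sqrt{0.9}+1/\sqrt{75})\sqrt{\mathcal B_t}\le\sqrt{18\mathcal B_t}$. ∎

### B. Learning Rate Design

**Proposition 2.** *Let Assumptions 1–3 hold, and let $\sum_n\Psi_n^{(t)}\le\Psi$ for all $t$. Run $T$ rounds with $\eta=40\ln T/(\mu T)$, where $T\ge2$ is large enough for (12). Then both $\mathbb E\|\Theta^{(T+1)}-\Theta^\star\|^2$ and $\mathbb E F(\hat\Theta)-F(\Theta^\star)$ are*

$$
O\Big(\Big(\frac{d\ln T}{kT}\Big)^{4/3}+\Psi\Big).
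$$

*If $\chi>0$ or $k=d$, the exponent $4/3$ can be replaced by $2$.*

*Proof.* This choice gives $\Upsilon^T\le T^{-2}$ and $T_0\le T$. Substitute it into (13) and Proposition 1. ∎

## V. Tightness Results

We now show that the exponents in all three regimes are exact. The examples have one device, an ideal channel, $\kappa_1=0$ and $\kappa_2=1$. Their losses have the form

$$
\mathcal L(\Theta)=\tfrac12\|\Theta-\Theta_0\|^2,
$$

so Assumptions 1–3 hold with $\mu_n=L_n=\beta_{n,2}=1$ and $\beta_{n,1}=0$. Let $d\ge3$, $k_n=k$, and

$$
e=(1,0,\dots,0)^T,\qquad v=\frac{(0,1,\dots,1)^T}{\sqrt{d-1}},\qquad h=\Big\lfloor\frac{d-1}{2k}\Big\rfloor .
$$

If $k\le(d-1)/2$, then $d/(6k)\le h\le\Gamma$.

**Proposition 3.** *Let $\eta$ satisfy (12). For every initial point, $\omega=\limsup_t\|\Theta^{(t)}-\Theta^\star\|$ obeys the following bounds.*

1. *If $\Theta_0=[2e,v]$ and $k\le(d-1)/2$, then $\omega\ge\min\{1/100,(\eta h/9)^{2/3}\}$.*
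2. *If $\Theta_0=[2v]$ and $k\le(d-1)/2$, then $\chi=1$ and $\omega\ge\eta h/4$.*
3. *If $\Theta_0=[2e,v/2]$ and $k=d$, then $\omega\ge\eta/6$.*

Together with Theorem 1, the first example has $\omega^2$ between two absolute multiples of $(\eta d/k)^{4/3}$.

*Proof.* In each case, suppose that $\|D^{(t)}\|\le\alpha$ for all large $t$. We bound $\alpha$ from below.

*Case 1.* Here $\Theta^\star=[e,0]$, $\nu_\star=1$ and $W=[e,v]$. We may assume $\alpha\le1/100$. Let a bar denote the upper limit of time averages.

By Lemma 1, $\Delta^{(t)}$ and $Y^{(t)}$ are bounded. So the time average of $A=D+\nu P-W$ tends to zero. Take its inner product with $W$ and use $|\nu-1|\le\sqrt2\alpha$. This gives $\overline{2-\langle P,W\rangle}\le3\sqrt2\alpha$. Since $\|P-W\|^2\le4-2\langle P,W\rangle$,

$$
\overline{\|P-W\|}\le3\sqrt\alpha. \tag{14}
$$

Let $S^{(t)}$ be the sum of the sparse vectors sent for task 2 in rounds $t,\dots,t+h-1$. The gradient of this task is $\theta_2-v$ and its memory is bounded. Hence $\overline{\langle S,-v\rangle}\ge h(1-\alpha)$.

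Let $R$ project onto the orthogonal complement of $\{e,v\}$. The vector $S^{(t)}$ has at most $(d-1)/2$ nonzero entries. Cauchy–Schwarz gives $\langle S,v\rangle^2\le\frac12(\|RS\|^2+\langle S,v\rangle^2)$, that is, $\|RS\|\ge|\langle S,v\rangle|$.

On the other hand, with $P_2$ denoting the second column of $P$, (3) gives

$$
\eta S^{(t)}=\theta_2^{(t)}-\theta_2^{(t+h)}-\eta\sum_{j=0}^{h-1}\nu^{(t+j)}P_2^{(t+j)} .
$$

We have $RW=0$ and $\Theta=P|\Theta|$, and the second column of $|\Theta|$ has norm $\|\theta_2\|\le\alpha$. Therefore $\|R\theta_2\|\le\alpha\|P-W\|$ and $\|\nu RP_2\|\le1.02\|P-W\|$. Apply $R$, average, and use (14):

$$
\eta h(1-\alpha)\le6\alpha^{3/2}+3.06\,\eta h\sqrt\alpha .
$$

For $\alpha\le1/100$, this implies $\eta h\le9\alpha^{3/2}$.

*Case 2.* Here $N=1$, $\theta^\star=v$ and $\nu P=\theta$. Define $S^{(t)}$ as above for the single task. By (3), $\eta\|S^{(t)}+hv\|\le(2+\eta h)\alpha$. The vector $S^{(t)}$ vanishes on at least half of the support of $v$, so the left side is at least $\eta h/\sqrt2$. Condition (12) gives $\eta h\le0.15$, and the claim follows.

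*Case 3.* Here $\Theta^\star=[e,0]$ and $W=[e,v/2]$. The matrix $W$ has a singular value $1/2$, while those of $P$ are $0$ or $1$. Hence $\|P-W\|\ge1/2$, and

$$
2\alpha\ge\|\Theta^{(t+1)}-\Theta^{(t)}\|=\eta\|D+\nu P-W\|\ge\eta(1/2-3\alpha).
$$

Since $\eta\le1/3$, we get $\alpha\ge\eta/6$. ∎

## VI. Conclusions

We proved a last-iterate convergence theorem for OA-FMTL that includes the learned task covariance and allows every sparsification level. Sparsification and task coupling together produce a worst-case squared error of order exactly $(\eta d/k)^{4/3}$. The exponent is $2$ under strict complementarity or without sparsification. The upper bounds carry over to the covariance and, after one operation at the ES, to the objective value. We did not optimize the factor $N^7Q^3$. The channel errors still contribute a floor of their own, as they do in [1].

## Appendix A: Proof of Lemma 3

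First, $\|D\|\le\varrho+b+\sqrt Ns\le1.01b$. Put $H=Y-\eta A-C$. By (7),

$$
\|H-D\|\le\varrho+\eta\|A\|+\sqrt Ns\le4\sqrt N\varepsilon b\le0.04\,\delta b. \tag{15}
$$

Suppose, for a contradiction, that $\|H\|_\diamond^2>(1-\eta\mu/2)b^2$. Then $0.99b\le\|H\|\le1.02b$ and $\|D\|\ge0.98b$. Let $a$ attain the maximum in $\|H\|_\diamond$.

*Step 1: Properties of the level $a$.* Comparing level $a$ with level $N$ gives

$$
\|\Pi_aH\|^2\ge(1+\delta)^{a-N}\|H\|^2,\qquad\text{so}\qquad\|\mathcal T_aH\|^2\le N\delta\|H\|^2 .
$$

By (15),

$$
\tau:=\|\mathcal T_aD\|+\sqrt Ns\le1.1\sqrt{N\delta}\,b,\qquad\text{so}\qquad L\tau^2\le0.0121\,\mu b^2 .
$$

Since $a\ge p$, we have $\mathcal T_a\Theta=\mathcal T_aD$. Hence $z_a+as\le\sqrt N\tau$.

Suppose that $a>p$. Comparing level $a$ with level $a-1$ gives

$$
\|(\Pi_a-\Pi_{a-1})H\|^2\ge\frac\delta{1+\delta}\|\Pi_aH\|^2\ge\delta(1+\delta)^{-N}\|H\|^2 .
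$$

Now $\mathcal T_{a-1}\Theta^\star=0$. So (15) gives $\|(\Pi_a-\Pi_{a-1})\Theta\|\ge0.97\sqrt\delta\,b$, and also $z_a\le z_{a-1}\le1.01\sqrt Nb$. By (9),

$$
z_{a-1}-z_a\ge\frac{0.97^2\,\delta b^2}{2.02\sqrt Nb}\ge40N\varepsilon b. \tag{16}
$$

*Step 2: The descent term.* By (6) and Young's inequality,

$$
\langle\Pi_aG,\Theta-C\rangle\ge\langle G,D\rangle-\|G\|\tau\ge\frac\mu2\|D\|^2-\frac L2\tau^2 .
$$

Also $\frac{\kappa_2}4(z_a+as)^2\le\frac L4\tau^2$. Put

$$
\zeta=N\varepsilon b\,\kappa_2\nu_\star(1-w_a),
$$

which is zero if $a=p$. From (10), (16) and $as\le N\varepsilon b$, we obtain

$$
\langle\Pi_aA,\Theta-C\rangle\ge0.45\,\mu b^2+\kappa_2\underline\nu(\sigma_a+s)u_a+39\zeta. \tag{17}
$$

*Step 3: The error terms.* Let $\alpha_1,\alpha_2,\alpha_3$ be the three terms on the right of (11). Expanding the square gives

$$
\|\Pi_aH\|^2\le\|\Pi_a(Y-C)\|^2-2\eta\Big[\langle\Pi_aA,\Theta-C\rangle-\sum_{i=1}^3\big(\varrho\alpha_i+\tfrac32\eta\alpha_i^2\big)\Big]. \tag{18}
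$$

The hypotheses give

$$
\varrho\alpha_1+\tfrac32\eta\alpha_1^2\le3\varepsilon Lb^2,\qquad
\varrho\alpha_3+\tfrac32\eta\alpha_3^2\le2\zeta,\qquad
\tfrac32\eta\alpha_2^2\le\tfrac12\kappa_2\underline\nu su_a .
$$

It remains to bound $\varrho\alpha_2=2\kappa_2\underline\nu\varrho\sqrt{u_a}$.

- Under (a), it is at most $\frac12\kappa_2\underline\nu su_a+2\kappa_2\nu_\star\varrho^2/s$. The last term is at most $2\varepsilon Lb^2$.
- Under (b) with $a=p$, it is at most $\kappa_2\underline\nu\sigma_pu_a+\kappa_2\nu_\star\varrho^2/\sigma_p$. The last term is at most $\varepsilon Lb^2$, since $\nu_\star/\sigma_p\le1/\chi$.
- Under (b) with $a>p$, it is at most $3\zeta$, since $u_a\le2N$ and $\chi\le1-w_a$.

In every case, the sum in (18) is at most

$$
5\varepsilon Lb^2+\kappa_2\underline\nu(\sigma_a+s)u_a+5\zeta .
$$

Since $\varepsilon L\le10^{-4}\mu$, (17) shows that the bracket in (18) is at least $0.4\mu b^2$. Multiply (18) by $(1+\delta)^{N-a}\ge1$. This gives $\|H\|_\diamond^2\le(1-0.8\eta\mu)b^2$, a contradiction. ∎

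## Appendix B: Proof of Theorem 1

Put $\xi=1-\Upsilon=\eta\mu/20$ and

$$
Z_t=\frac{21\eta}\mu\sum_{t'=1}^t\Upsilon^{t-t'}\|E^{(t')}\|^2 .
$$

By (12), $\xi(1+\Gamma)\le0.065$. Hence

$$
\sum_{j\ge1}(r/\Upsilon)^j=\frac{\Gamma}{1-\xi(1+\Gamma)}\le1.07\,\Gamma. \tag{19}
$$

For any nonnegative sequence with $b_{t+1}\ge\Upsilon b_t$, (8) and (19) show that

$$
\|D^{(t')}\|\le2b_{t'}\ \text{ for all }t'<t\quad\Longrightarrow\quad\rho_t\le\rho+2.14\,\vartheta b_t. \tag{20}
$$

We treat the two entries of the minimum in $\Phi$ together, by making one of two choices:

- Choice (a): $s=12\eta\kappa_2\nu_\star+\ell^{1/3}\rho^{2/3}$ and $\chi'=1$.
- Choice (b), available if $\chi>0$: $s=12\eta\kappa_2\nu_\star$ and $\chi'=\chi$.

Let $b_\star=(s+2\rho/\chi')/\varepsilon$. Since $\varepsilon^{-2}=10^8N^6Q^2$, it suffices to prove (13), for each choice, with its last term replaced by an absolute multiple of $NQb_\star^2$.

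*Case 1: $\kappa_2\nu_\star>0$, $\eta L\le\varepsilon$ and $\vartheta\le\varepsilon\chi'/6$.* For $t\ge0$, define

$$
b_{t+1}^2=\Upsilon^t\|Y^{(1)}-C\|_\diamond^2+Z_t+b_\star^2 .
$$

We prove by induction that $\|Y^{(t)}-C\|_\diamond\le b_t$ and $\|D^{(t)}\|\le1.01b_t$. Assume that the first inequality holds at time $t$, and the second at all earlier times. This is true for $t=1$.

We have $s\le\varepsilon b_t$, and (20) gives $\rho_t\le\rho+3\vartheta b_t\le\varepsilon\chi'b_t$. Under choice (b), this is condition (b) of Lemma 3. Under choice (a), we have $\ell\rho^2\le s^3$, and (5) gives $\ell\vartheta^{2/3}\le s$. Therefore

$$
\ell\rho_t^2\le2\ell\rho^2+18\ell\vartheta^2b_t^2\le\big(2\varepsilon^2+18\vartheta^{4/3}\big)sb_t^2\le\varepsilon sb_t^2,
$$

which is condition (a) of Lemma 3.

That lemma gives $\|D^{(t)}\|\le1.01b_t$. Together with Lemma 1 and Young's inequality, it also gives

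$$
\begin{aligned}
\|Y^{(t+1)}-C\|_\diamond^2&\le(1+\xi)(1-\eta\mu/2)b_t^2+(1+1/\xi)(1.01\eta)^2\|E^{(t)}\|^2\\
&\le\Upsilon b_t^2+\frac{21\eta}\mu\|E^{(t)}\|^2\le b_{t+1}^2 .
\end{aligned}
$$

This completes the induction.

We also have $\|Y^{(t)}-\Theta^\star\|\le1.01b_t$ and $\|Y^{(1)}-C\|_\diamond^2\le2.05(\|D^{(1)}\|^2+Ns^2)$. So both assertions of the theorem hold with last term $2b_\star^2$.

*Case 2: all remaining parameters.* One of the following holds:

- $\kappa_2\nu_\star=0$, and then $\ell=0$.
- $\eta L>\varepsilon$, and then $\ell\le\eta\kappa_2\nu_\star/\varepsilon$.
- $\vartheta>\varepsilon\chi'/6$, and then $\ell\le6\rho/(\varepsilon\chi')$ by (5).

Thus $\ell\le3b_\star$, and an estimate in the Frobenius norm will suffice.

Let $I_t=\langle A^{(t)},D^{(t)}\rangle$. Since $P$ and $W$ are contractions, $\langle\nu P-\nu_\star W,D\rangle\ge(\nu-\nu_\star)^2$. With (6), (7) and Cauchy–Schwarz, this gives

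$$
\mu\|D^{(t)}\|^2\le I_t,\qquad\|G^{(t)}\|^2\le LI_t,\qquad\|A^{(t)}\|\le\sqrt{LI_t}+2\sqrt NL\ell .
$$

In particular, $\|A^{(t)}\|^2\le1.05LI_t+84NL^2\ell^2$.

Put $V_t=\|Y^{(t)}-\Theta^\star\|^2$, and note that $\mu V_t\le2I_t+2L\rho_t^2$. Using $\eta L\le1$ and $2\|A^{(t)}\|\rho_t\le\|A^{(t)}\|^2/(3L)+3L\rho_t^2$, we get

$$
\begin{aligned}
\|Y^{(t)}-\eta A^{(t)}-\Theta^\star\|^2&\le V_t-2\eta I_t+\frac{4\eta}{3L}\|A^{(t)}\|^2+3\eta L\rho_t^2\\
&\le(1-2\xi)V_t+\eta\big(3.2L\rho_t^2-0.4I_t+112NL\ell^2\big).
\end{aligned}
$$

By (8), Young's inequality and Cauchy–Schwarz,

$$
3.2L\rho_t^2\le16L\rho^2+K_t,\qquad K_t:=4\eta^2L^2\beta_2\Gamma\sum_{j=1}^{t-1}r^jI_{t-j}.
$$

Adding the channel error by Young's inequality gives

$$
V_{t+1}\le\Upsilon V_t+\frac{21\eta}\mu\|E^{(t)}\|^2+(1+\xi)\eta\big(K_t-0.4I_t+16L\rho^2+112NL\ell^2\big).
$$

By (19), and since $4.28\,\vartheta^2<0.4$,

$$
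\sum_{t'\le t}\Upsilon^{t-t'}K_{t'}\le0.4\sum_{t'\le t}\Upsilon^{t-t'}I_{t'} .
$$

Unrolling the recursion therefore gives

$$
V_{t+1}\le b_{t+1}^2:=\Upsilon^t\|D^{(1)}\|^2+Z_t+336\,Q(\rho^2+7N\ell^2).
$$

Here $b_t\ge18\rho$. By induction with (20),

$$
\|D^{(t)}\|\le b_t+\rho+2.14\,\vartheta b_t\le2b_t .
$$

Since $\rho\le b_\star$ and $\ell\le3b_\star$, both assertions of the theorem follow. ∎
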